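\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Exact Number of Sampling Instants that Preserves Reachability and Observability under Unknown Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A minimal real SISO system of order $n$ is considered, in which $m$ pairs of modes have known damping but unknown and unbounded frequencies, and the remaining modes are known. It is shown that the least number of sampling instants that preserves reachability and observability for all values of the frequencies is exactly $n+m$. The main point is that the lower bound holds for every schedule, whatever its arithmetic structure. For systems with purely imaginary spectrum the number is $\lfloor 3n/2\rfloor$. In particular, any $3m-1$ real numbers are zeros of a nonzero sum of $m$ sinusoids. When the whole spectrum is unknown, the number is shown to lie between $\lfloor 3n/2\rfloor$ and $2n-1$.
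\end{abstract}

\section{Introduction}

Uniform sampling destroys reachability and observability at certain frequencies of the system \cite{KHN}. Nonuniform sampling can avoid this loss \cite{Troch}. F\'uster-Sabater \cite{Fuster} gave a determinant criterion for $n$ instants and a system of order $n$, and proposed to treat the sampling sequence as a design variable. That criterion requires the modes to be known. If all the eigenvalues are real, any $n$ instants will do \cite{Absil}. If a bound on the frequencies is available, a sufficient density of instants will do \cite{Wang}.

When no such bound is available, a single schedule has to serve for all frequencies. Patterns of this kind were constructed by Kreisselmeier \cite{Kreisselmeier}, and by Hamido\u{g}lu and Mahmudov \cite{HM}, who reduced the number of instants for second-order systems. Related constructions for exponential sums are in \cite{DKP}. Dimension counts, as in Aeyels \cite{Aeyels} and Sontag \cite{Sontag}, give a number of instants that suffices for almost every schedule. They do not exclude that a specially designed schedule works with fewer. We know of no earlier lower bound that is valid for every schedule and exceeds $n$ by more than a constant.

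This note settles the question for minimal real SISO systems with $m$ unknown and unbounded frequencies, the rest of the spectral data being known. Each unknown frequency costs exactly one additional instant: almost every schedule of $n+m$ instants works, and no shorter schedule works. The same count holds with a zero-order hold. When the damping is also unknown we obtain the bounds $\lfloor 3n/2\rfloor$ and $2n-1$, but not the exact value.

Sufficiency follows from the dimension count just mentioned. The contribution is necessity, which is proved in three steps. First, a topological obstruction, of the type used by Cohen and Handel \cite{CH} in approximation theory, produces a loss of rank on a torus in which the true frequencies are only dense. Next, the theorem of Ax \cite{Ax} describes the ways in which this loss could miss the true frequencies. The combination of Ax's theorem with density comes from the study of exponential equations by Zilber \cite{Zilber}, Kirby \cite{Kirby} and Gallinaro \cite{Gallinaro}, where a dimension condition on the equations is a hypothesis. The third step, a separation of scales, derives the condition that we need from the topological obstruction itself.

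\section{The Number of Sampling Instants for Reachability and Observability under Unknown Frequencies}

\subsection{Model Description}

Let $(A,b,c)$ be a real minimal realization of order $n$ with scalar input and output,
\begin{equation}\label{eq:sys}
\dot X(t)=AX(t)+bu(t),\qquad y(t)=cX(t),
\end{equation}
whose characteristic polynomial is
\begin{equation}\label{eq:chi}
\chi_\omega(s)=\chi_0(s)\prod_{j=1}^{m}\left[(s-a_j)^2+\omega_j^2\right]\qquad (m\ge 1).
\end{equation}
The real monic polynomial $\chi_0$, of degree $n-2m\ge 0$, and the real numbers $a_1,\ldots,a_m$ are fixed. The vector $\omega=(\omega_1,\ldots,\omega_m)$ ranges over $\R^m$. A \emph{schedule} is a list of instants $t_0<\cdots<t_{N-1}$. It may depend on $\chi_0$ and the $a_j$, but not on $\omega$.

Let $\varphi_1,\ldots,\varphi_n$ be a basis of the real solutions of $\chi_\omega(d/dt)f=0$. By minimality, the maps $X_0\mapsto ce^{At}X_0$ and $\xi\mapsto \xi e^{At}b$, where $\xi$ is a row vector, are isomorphisms onto this solution space. Hence the samples $y(t_k)$ determine the initial state if and only if
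\begin{equation}\label{eq:obs}
\rank\,[\,\varphi_i(t_k)\,]=n .
\end{equation}
Impulses applied at the instants $t_k$ act on the state at a later time $t_N$ through the vectors $G_k=e^{A(t_N-t_k)}b$. These span $\R^n$ if and only if
\begin{equation}\label{eq:reach}
\rank\,[\,\varphi_i(-t_k)\,]=n .
\end{equation}
We say that the schedule \emph{preserves observability} at $\omega$ when (\ref{eq:obs}) holds, and \emph{preserves reachability} at $\omega$ when (\ref{eq:reach}) holds.

For $N=n$, condition (\ref{eq:reach}) is the criterion of \cite{Fuster}, where it is used for both properties. We keep the two conditions apart, because they can differ. For instance, take the modes $\cos t$, $\sin t$, $e^{\beta t}$ with $e^{\beta\pi/2}=2$. The function $\cos t+2\sin t-e^{\beta t}$ vanishes at $0$, at $\pi/2$ and at some $t_0\in(-2\pi,-\pi)$, so (\ref{eq:obs}) fails. Up to a factor, the only combination of the reversed modes that vanishes at $0$ and $\pi/2$ is $\cos t+\frac12\sin t-e^{-\beta t}$. It is negative at $t_0$, so (\ref{eq:reach}) holds.

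\subsection{The Observability Problem}

Throughout this subsection the schedule is arbitrary, subject only to
\begin{equation}\label{eq:few}
N<n+m .
\end{equation}
The aim is to find frequencies at which (\ref{eq:obs}) fails.

Call $\omega$ \emph{nonresonant} if $\omega_j\ne0$ and $\chi_0(a_j+\mathrm{i}\omega_j)\ne 0$ for all $j$, and $\omega_i\neq\pm\omega_j$ for $i\ne j$. This excludes finitely many hyperplanes. For such $\omega$, the $\varphi_i$ can be taken to be a fixed basis of solutions for $\chi_0$, together with the functions $e^{a_jt}\cos\omega_jt$ and $e^{a_jt}\sin\omega_jt$.

Let the components of $\tau\in\R^r$ be a $\Z$-basis of the additive group generated by $1,t_0,\ldots,t_{N-1}$. They are linearly independent over the rationals, and
\[
t_k=p_k\cdot\tau,\qquad p_k\in\Z^r .
\]
Put $E=(\R^r)^m$. For $v=(v_1,\ldots,v_m)\in E$ define the $N\times n$ matrix
\begin{equation}\label{eq:M}
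M(v)=[\,M_0,\;C_1(v_1),\,S_1(v_1),\;\ldots,\;C_m(v_m),\,S_m(v_m)\,].
\end{equation}
Here $M_0$ contains the samples of the $n-2m$ known modes, and the $k$th entries of the columns $C_j(v_j)$ and $S_j(v_j)$ are
\[
e^{a_jt_k}\cos(p_k\cdot v_j)\qquad\mbox{and}\qquad e^{a_jt_k}\sin(p_k\cdot v_j).
\]
Finally, let
\begin{equation}\label{eq:WL}
W=\{v\in E:\rank M(v)<n\},\qquad
L=\{(\omega_1\tau,\ldots,\omega_m\tau):\omega\in\R^m\}.
\end{equation}
Observability is lost at a nonresonant $\omega$ exactly when $(\omega_1\tau,\ldots,\omega_m\tau)\in W$. We first look for points of $W$ without requiring them to lie on $L$.

\medskip
\textit{Lemma 1:} For any vectors $P_j,Q_j\in\R^r$ $(j=1,\ldots,m)$ there are angles $\theta_j$ such that
\begin{equation}\label{eq:ell}
v(\theta)=\left(P_j\cos\theta_j+Q_j\sin\theta_j\right)_{j=1,\ldots,m}\in W .
\end{equation}

\textit{Proof:} Suppose that $M(v(\theta))$ has rank $n$ for every $\theta$. Adding $\pi$ to $\theta_j$ changes the sign of $S_j$ and leaves the other columns unchanged. The column spaces therefore form a subbundle $\zeta$ of the trivial bundle $\R^N$ over $(\R/\pi\Z)^m$. It is the sum of $n-m$ trivial line bundles and of the M\"obius bundles of the $m$ circle factors.

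The cohomology ring of the base modulo $2$ is generated by classes $x_1,\ldots,x_m$ of degree one, with $x_j^2=0$ and $x_1\cdots x_m\neq0$. By the Whitney product formula \cite{MS}, the total Stiefel--Whitney class of the orthogonal complement of $\zeta$ is
\[
\prod_{j=1}^m(1+x_j)^{-1}=\prod_{j=1}^m(1+x_j).
\]
Its component of degree $m$ is nonzero. So the rank $N-n$ of the complement is at least $m$, contrary to (\ref{eq:few}). \hfill$\square$

\medskip
The set $W$ is $2\pi$-periodic, and $L$ is dense modulo $2\pi\Z^{rm}$. This alone does not give the points that we need, as Section 3 shows. We shall prove that some part of $W$ crosses the direction $L$ transversally.

Call a subset of $E$ \emph{algebraic} if it is the common zero set of real polynomials in the sines and cosines of the $rm$ coordinates. These sets correspond to the real algebraic subsets of a product of circles, and the usual theory applies to them \cite[Chapters 2 and 3]{BCR}. The set $W$ is algebraic.

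Let $F$ be an irreducible component of $W$, and let $g_1,g_2,\ldots$ generate its ideal. At a nonsingular point $x$, the number $\dim(T_xF\cap L)$ is $m$ minus the rank of the derivatives of the $g_i$ along $L$. These derivatives are again trigonometric polynomials. So there is an algebraic set $F'\subset F$ of smaller dimension such that $F\setminus F'$ is an analytic manifold on which this number is constant. Repeat the construction with the components of $F'$, and so on. Then intersect with the cube $(-\pi,\pi)^{rm}$ and take connected components. Since a semialgebraic set has finitely many components, we obtain finitely many sets $V$, called \emph{strata}, with the following properties:
\begin{enumerate}
\item their union is $W\cap(-\pi,\pi)^{rm}$;
\item each $V$ is a connected analytic manifold, and is open in an algebraic set;
\item each $V$ is semialgebraic in the sines and cosines, hence globally subanalytic in $E$;
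\item $\dim(T_xV\cap L)$ is constant on each $V$.
\end{enumerate}
A stratum is \emph{transversal} if $T_xV+L=E$. By property 4, this does not depend on $x\in V$.

The other strata are described by means of the following case of Ax's theorem \cite[Theorem 3]{Ax}. Let $z_1,\ldots,z_h$ be complex-valued real-analytic functions on a ball of $\R^k$, no nontrivial rational combination of which is constant. Then
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_{\C}\,\C(z_1,\ldots,z_h,e^{z_1},\ldots,e^{z_h})\ \ge\ h+\rho ,
\end{equation}
where $\rho$ is the generic rank of the Jacobian matrix of the $z_i$. A subspace of $E$ is called \emph{rational} if it is defined by linear equations with rational coefficients.

\medskip
\textit{Lemma 2:} If a stratum $V$ is not transversal, there is a rational subspace $H\subset E$ such that the quotient map $\Pi:E\to E/H$ satisfies
\begin{equation}\label{eq:thin}
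\dim \Pi(V)<\dim (E/H)-\dim\Pi(L).
\end{equation}

\textit{Proof:} Let $k=\dim(T_xV\cap L)$. The hypothesis says that
\begin{equation}\label{eq:nontr}
\dim V+m-k<rm .
\end{equation}
Fix $x\in V$. By the constant rank theorem, $V\cap(x+L)$ is an analytic manifold of dimension $k$. Let $\Phi$ be a coordinate ball around $x$ in it, and let $H$ be the smallest rational subspace that contains $\Phi-x$. Put $h=\dim H$ and $l=\dim(H\cap L)$. We claim that
\begin{equation}\label{eq:claim}
\dim(T_xV\cap H)\ge h+k-l .
\end{equation}

If $k=0$, then $H=0$ and the claim is trivial. Otherwise choose $h$ of the coordinates of $E$, say $w_1,\ldots,w_h$, that form a coordinate system on $H$. By the minimality of $H$, no nontrivial rational combination of them is constant on $\Phi$. Their Jacobian matrix on $\Phi$ has rank $k$. Since $\Phi\subset x+(H\cap L)$, their restrictions to $\Phi$ generate a field of transcendence degree at most $l$. By (\ref{eq:ax}) with $z_\nu=\mathrm{i}w_\nu$, the functions $e^{\mathrm{i}w_\nu}$ on $\Phi$ generate a field of transcendence degree at least $h+k-l$.

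Let $F_\Phi$ be the smallest algebraic set containing $\Phi$. It is irreducible, because the analytic functions on $\Phi$ form an integral domain. By the preceding paragraph, $\dim F_\Phi\ge h+k-l$. Its singular set is a proper algebraic subset, and so meets $\Phi$ in a nowhere dense set.

Let $x'\in\Phi$ be a nonsingular point of $F_\Phi$. Near $x'$, the set $F_\Phi$ is a manifold of dimension $\dim F_\Phi$, and by property 2 it lies in $V$. It also lies in $x+H+2\pi\Z^{rm}$, which is algebraic because $H$ is rational, and which coincides with $x+H$ near $x'$. Therefore (\ref{eq:claim}) holds at $x'$. The dimension of the intersection is upper semicontinuous, so letting $x'\to x$ proves the claim.

By (\ref{eq:nontr}) and (\ref{eq:claim}),
\begin{equation}\label{eq:rank}
\dim\Pi(T_xV)\le\dim V-h-k+l<(rm-h)-(m-l),
\end{equation}
and the last expression equals $\dim(E/H)-\dim\Pi(L)$.

So far $H$ depends on $x$. For each fixed rational $H$, the points $x\in V$ at which $\dim\Pi(T_xV)<\dim(E/H)-\dim\Pi(L)$ form a closed analytic subset of $V$. These countably many subsets cover $V$. By Baire's theorem one of them has an interior point, and it is then the whole of the connected manifold $V$. For that $H$, (\ref{eq:thin}) follows. \hfill$\square$

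\medskip
The two lemmas are now combined by giving the $m$ ellipses in (\ref{eq:ell}) very different sizes. We use the dimension theory of globally subanalytic sets \cite{Dries,DM}: projections do not increase dimension; the dimension of a family is at most that of the base plus the largest dimension of a fibre; and $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty $Z$.

\medskip
\textit{Lemma 3:} At least one stratum is transversal.

\textit{Proof:} Suppose that none is. Fix a stratum $V$, take $H$ from Lemma 2, and put $d=\dim(E/H)$. Writing rational equations of $H$ in row echelon form, we identify $\Pi$ with a map $(\Pi_j)_{j\in J}$ onto $\R^d$, where $J\subset\{1,\ldots,m\}$ and
\begin{equation}\label{eq:ech}
\Pi_j(v)=R_{jj}v_j+\sum_{i>j}R_{ji}v_i .
\end{equation}
Each $R_{jj}$ is a rational matrix of full row rank, with at least one row.

The components of $\tau$ are rationally independent, so $R_{jj}\tau\ne0$. For $j\in J$, consider the element of $L$ with $\tau$ in position $j$ and zeros elsewhere. Its image under $\Pi$ has a nonzero $j$th block, and all later blocks are zero. These images are linearly independent, so $\dim\Pi(L)\ge|J|$. Thus (\ref{eq:thin}) gives
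\begin{equation}\label{eq:thin2}
\dim\Pi(V)<d-|J| .
\end{equation}

Consider the globally subanalytic sets
\[
Z=\{(\varepsilon,z):\ 0<\varepsilon<1,\ (\varepsilon^jz_j)_{j\in J}\in\Pi(V)\},\qquad
Y=\{z\in\R^d:\ (0,z)\in\overline Z\}.
\]
We have $\dim Z=\dim\Pi(V)+1$ and $\{0\}\times Y\subset\overline Z\setminus Z$. Hence $\dim Y<d-|J|$.

Let $B_V$ be the set of $(P,Q)\in\R^{2rm}$ for which there is $\theta\in[0,2\pi]^J$ with
\begin{equation}\label{eq:lim}
\bigl(R_{jj}(P_j\cos\theta_j+Q_j\sin\theta_j)\bigr)_{j\in J}\in Y .
\end{equation}
For each $\theta$, the left side is a linear function of $(P,Q)$ with range $\R^d$. Consequently $B_V$ is empty or
\[
\dim B_V\le |J|+(2rm-d)+\dim Y<2rm .
\]
There are finitely many strata, so we can choose $(P,Q)$ outside all the sets $B_V$.

Now apply Lemma 1 to the vectors $\varepsilon^jP_j$ and $\varepsilon^jQ_j$. For every $\varepsilon>0$ it gives a point $v^\varepsilon\in W$ with
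\[
v_j^\varepsilon=\varepsilon^j(P_j\cos\theta_j^\varepsilon+Q_j\sin\theta_j^\varepsilon),\qquad \theta^\varepsilon\in[0,2\pi]^m .
\]
For small $\varepsilon$ this point is in the cube $(-\pi,\pi)^{rm}$. Along a suitable sequence $\varepsilon\to0$, the points $v^\varepsilon$ lie in one stratum $V$ and the angles converge to some $\theta$. For this stratum, (\ref{eq:ech}) gives
\[
\varepsilon^{-j}\,\Pi_j(v^\varepsilon)\longrightarrow R_{jj}(P_j\cos\theta_j+Q_j\sin\theta_j)\qquad(j\in J).
\]
So (\ref{eq:lim}) holds and $(P,Q)\in B_V$, a contradiction. \hfill$\square$

\medskip
It remains to return to true frequencies. Cubes are taken with edges parallel to the axes.

\medskip
\textit{Lemma 4:} There is $\ell>0$ such that every cube of side $\ell$ in $\R^m$ contains a nonresonant $\omega$ at which (\ref{eq:obs}) fails.

\textit{Proof:} Let $V$ be a transversal stratum. The map
\[
V\times(-1,1)^m\to E,\qquad (v,\delta)\mapsto v-(\delta_1\tau,\ldots,\delta_m\tau),
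\]
is a submersion. Its image therefore contains a product $O_1\times\cdots\times O_m$ of nonempty open subsets of $\R^r$.

By Kronecker's theorem, every orbit of the translation flow with direction $\tau$ is dense in $\R^r/2\pi\Z^r$. By compactness there is $\ell_0$ such that, for each $j$, every interval of length $\ell_0$ contains a number $\omega_j'$ with $\omega_j'\tau\in O_j+2\pi\Z^r$. For any such $\omega_1',\ldots,\omega_m'$, the periodicity of $W$ gives $\delta\in(-1,1)^m$ with
\[
\bigl((\omega_1'+\delta_1)\tau,\ldots,(\omega_m'+\delta_m)\tau\bigr)\in W .
\]
Thus every cube of side $\ell_0+2$ contains some $\omega$ with $(\omega_1\tau,\ldots,\omega_m\tau)\in W$.

A fixed neighbourhood of the finitely many resonance hyperplanes occupies volume $O(\ell^{m-1})$ in any cube of side $\ell$. So, for $\ell$ large, every such cube contains a cube of side $\ell_0+2$ that misses them. \hfill$\square$

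\subsection{General Criterion}

The opposite direction rests on a standard dimension count (compare \cite{Aeyels,Sontag}), whose proof is included for completeness.

\medskip
\textit{Lemma 5:} Let $f_w(t)$ be real and analytic in $(w,t)$, where $w$ ranges over an analytic manifold of dimension $q$ and $t\in\R$. Suppose that no $f_w$ is identically zero. If $N>q$, then for almost every $(t_0,\ldots,t_{N-1})\in\R^N$ no $f_w$ vanishes at all the $t_k$.

\textit{Proof:} If $f_w$ vanishes at all the $t_k$, there are integers $\nu_k\ge0$ with
\[
f_w^{(\nu_k)}(t_k)=0,\qquad f_w^{(\nu_k+1)}(t_k)\neq0\qquad(k=0,\ldots,N-1).
\]
For fixed $\nu_k$, the implicit function theorem shows that these conditions define a manifold of dimension $q$ in the variables $(w,t_0,\ldots,t_{N-1})$. Its projection to $\R^N$ has measure zero. There are countably many choices of the $\nu_k$. \hfill$\square$

\medskip
We can now state the main result.

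\medskip
\textit{Theorem:} Consider the minimal realizations (\ref{eq:sys}) with characteristic polynomial (\ref{eq:chi}), where $\chi_0$ and $a_1,\ldots,a_m$ are fixed. A schedule of $N$ instants that preserves reachability and observability at every $\omega\in\R^m$ exists if and only if
\begin{equation}\label{eq:main}
N\ge n+m .
\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] If $N<n+m$, then for every schedule there is $\ell>0$ such that each cube of side $\ell$ in $\R^m$ contains a nonresonant $\omega$ at which observability is lost, and one at which reachability is lost.
\item[(b)] If $N\ge n+m$, then almost every schedule preserves both properties at every $\omega\in\R^m$.
\end{enumerate}

\textit{Proof:} For (a), apply Lemma 4 to the instants $t_k$ and to the instants $-t_k$. For (b), let $w=(\omega,x)$, where $x$ is a unit vector of $\R^n$, and let $f_w$ be the solution of $\chi_\omega(d/dt)f=0$ with $(f(0),\ldots,f^{(n-1)}(0))=x$. The parameter $w$ has dimension $n+m-1$. Lemma 5, applied to $f_w(t)$ and to $f_w(-t)$, gives (\ref{eq:obs}) and (\ref{eq:reach}). \hfill$\square$

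\medskip
Two natural ways of saving measurements do not help. First, Lemmas 1--4 use only that the entries of $C_j$ and $S_j$ are, respectively, even and odd trigonometric polynomials in $v_j$. Multiplication by a constant matrix on the left preserves this. Hence fewer than $n+m$ fixed linear combinations of any finite number of samples also fail to determine the state at some frequencies.

Second, suppose that a deterministic rule, which does not know $\omega$, chooses each of $N<n+m$ instants from the previous readings. When applied to the zero output it produces a schedule. By (a), some nonzero output vanishes on that schedule, and the rule cannot distinguish it from zero.

The count is also unchanged when the impulses are replaced by a zero-order hold.

\medskip
\textit{Corollary 1:} For the systems of the theorem, let the input be constant on each of the $N$ intervals determined by $t_0<\cdots<t_N$. The instants can be chosen so that every state is reachable at time $t_N$, for every $\omega\in\R^m$, if and only if $N\ge n+m$. In that case almost every choice works.

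\textit{Proof:} Now $G_k=\int_{t_k}^{t_{k+1}}e^{A(t_N-t)}b\,dt$. Reachability fails exactly when some nonzero solution $f$ of $\chi_\omega(d/dt)f=0$ has zero integral over every interval $[-t_{k+1},-t_k]$. This means that the primitive of $f$ that vanishes at $-t_0$ vanishes at all the points $-t_k$. These primitives are precisely the nonzero solutions for the polynomial $s\chi_\omega(s)$ that vanish at $-t_0$. Apply the theorem with $s\chi_0(s)$ in place of $\chi_0$, order $n+1$, and $N+1$ instants. \hfill$\square$

\medskip
\textit{Corollary 2:} Let $n\ge2$.
\begin{enumerate}
\item[(a)] The least number of instants that preserves reachability and observability for all minimal realizations (\ref{eq:sys}) of order $n$ with spectrum on the imaginary axis is exactly $\lfloor 3n/2\rfloor$.
\item[(b)] For all minimal realizations (\ref{eq:sys}) of order $n$, or for all the asymptotically stable ones, this number is at least $\lfloor 3n/2\rfloor$ and at most $2n-1$.
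\end{enumerate}

\textit{Proof:} Let $m=\lfloor n/2\rfloor$. The class in (a) is given by (\ref{eq:chi}) with $a_j=0$ and $\chi_0(s)=s^{n-2m}$. The lower bound in (b) follows by taking $a_j=-1$ and $\chi_0(s)=(s+1)^{n-2m}$.

For the upper bound, multiplication by a real exponential does not change zeros, so we may assume that the characteristic roots have sum zero. There remain $n-1$ coefficients and a unit vector of initial data. Lemma 5 applies with $q=2n-2$, in both directions of time. \hfill$\square$

\medskip
The result can also be read as a statement on signals. By a \emph{sum of $m$ sinusoids} we mean a function $\sum_{j=1}^m\gamma_j\sin(\omega_jt+\psi_j)$ with arbitrary real parameters.

\medskip
\textit{Corollary 3:} Any $3m-1$ real numbers are zeros of a sum of $m$ sinusoids that is not identically zero. For almost every choice of $3m$ real numbers there is no such sum. The least number of fixed instants whose samples determine every sum of $m$ sinusoids, as a function, is exactly $6m$.

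\textit{Proof:} The first two assertions follow from the theorem with $\chi_0=1$ and $a_j=0$. The differences of two sums of $m$ sinusoids are exactly the sums of $2m$ sinusoids, which gives the third. \hfill$\square$

\section{The Choice of the Sampling Instants in Low Orders}

The simplest case is a single pair of eigenvalues $a\pm\mathrm{i}\omega$, so that $n=2$ and $m=1$. For $\omega>0$, the zeros of a nonzero output form an arithmetic progression of step $\pi/\omega$. Two instants therefore fail at the frequencies
\begin{equation}\label{eq:forb}
\omega=\frac{k\pi}{t_1-t_0}\qquad(k=1,2,\ldots),
\end{equation}
as found in \cite{Fuster}. Part (a) of the theorem extends this to every order: with too few instants, the forbidden frequencies recur with bounded gaps.

Three instants work for every $\omega$ exactly when $(t_2-t_0)/(t_1-t_0)$ is irrational. The geometry of Section 2 can be seen in the plane. Take $\tau=(1,\sqrt2)$, so that $L$ is a line of irrational slope.
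\begin{description}
\item \textit{Two instants, $0$ and $1$:} The set $W$ consists of the lines on which the first coordinate is a multiple of $\pi$. They are transversal to $L$, and every ellipse centred at the origin meets one of them. Their intersections with $L$ give (\ref{eq:forb}).
\item \textit{Three instants, $0$, $1$ and $\sqrt2$:} Now $W=\pi\Z^2$. The line $L$ passes arbitrarily close to $W$ at high frequencies, but meets it only at the resonant value $\omega=0$. A small circle around the origin misses $W$.
\end{description}
The second case shows why density is not enough. It also shows that the theorem concerns exact rank, and gives no bound on the amplification of errors that is uniform in the frequencies.

In higher orders, irrational ratios alone do not suffice. The function
\[
\sin(\pi t)\,\sin(\pi t/\sqrt2)
\]
is a sum of two sinusoids and vanishes on the whole of $\Z\cup\sqrt2\,\Z$. No schedule taken from these two clocks works for all undamped systems of order four. For this class, Corollary 2 says that every schedule of five instants fails, and that almost every schedule of six succeeds.

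For the systems of the theorem, a strategy that is optimal in the number of instants is therefore to perturb any $n+m$ nominal instants by small independent random amounts having a density. With probability one, the resulting schedule works for all frequencies at once.

\section{Conclusions}

For minimal real SISO systems of order $n$ with $m$ unknown and unbounded frequencies, and with the other spectral data known, exactly $n+m$ sampling instants are required to preserve reachability and observability. No arithmetic design of the sampling sequence improves on a random choice. The count is $\lfloor 3n/2\rfloor$ for systems with purely imaginary spectrum.

When the whole spectrum is unknown, the bounds $\lfloor 3n/2\rfloor$ and $2n-1$ agree for $n=2$, and the exact number for $n\ge3$ is not determined here. The proof gains one instant from the symmetry $\omega_j\mapsto-\omega_j$ of each pair of modes, and the damping coefficients have no such symmetry.

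\end{document}
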